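# Weakening the Axioms of the Synergy Value: Sign Conditions and Sharp Error Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rahwan, Michalak and Wooldridge characterized their synergy value by five exact axioms. We strengthen this theorem in two ways. First, their dummy and symmetry axioms can be reduced to conditions on signs while, at the same time, their null-player and additivity axioms are reduced to marginality. Second, we let the five axioms hold only approximately, on $n$-player games with values in $[-1,1]$. For large $n$, an error $\varepsilon$ in a single axiom allows a worst-case error in the synergy of order $\varepsilon n^{3/2}\sqrt{\log\log n/\log n}$ for symmetry, $\varepsilon n^{3/2}$ for the null-player axiom, $\varepsilon\sqrt n$ for the dummy and normalization axioms, and $\varepsilon n$ for additivity. An error $\varepsilon$ in all five gives order $\varepsilon n^{3/2}$.

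## 1 Introduction

Suppose that a manager knows how well every possible team of employees performs, and wants to know which teams do unusually well or badly. Rahwan, Michalak and Wooldridge [1] proposed comparing each team with a baseline: the sum of its members' Shapley values, averaged over subgames. They called the difference the *synergy value*, and proved that it is the only measure satisfying five axioms.

These axioms ask a lot. One of them says that each employee changes the baseline of every team by exactly the same amount. Our manager may have two reservations:

- She may accept that an employee who raises the baseline of one team raises that of every team, but not that the amounts must agree.
- She may accept every axiom in principle, but use a scoring rule that obeys them only up to a small error.

This leads to the following question:

> *If the axioms hold only in sign, or only approximately, how far from the synergy value can a measure be?*

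Theorem 3.1 addresses the first reservation. Together with normalization and marginality, two sign conditions force the synergy value. Thus the additive form of the baseline can be derived instead of assumed. Theorem 4.1 addresses the second. For bounded games with many players, it determines the cost of relaxing each axiom up to a constant factor. Each of these theorems implies the uniqueness statement in the main theorem of [1].

The closest precedents for Theorem 3.1 concern the Shapley value [2]. Young [3] replaced additivity and the null-player axiom by marginality, and Casajus [4] then weakened symmetry to a sign condition. We use both ideas. However, these results concern rules that assign one number to each player, so they apply to synergy only once the baseline is known to be additive. Other work on synergy axiomatizes different indices [5, 6]. Error bounds such as those in [7] perturb the game and keep the rule fixed, whereas Theorem 4.1 perturbs the axioms. Its proof builds on the Kalton–Roberts theorem [8] and the method of Kahn, Kalai and Linial [9].

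## 2 Preliminaries

Fix $N=\{1,\dots,n\}$. A *game* is a function $v:2^N\to\mathbb R$ with $v(\emptyset)=0$. For any $f:2^N\to\mathbb R$, let $\|f\|=\max_S|f(S)|$, and let $\mathbb E_sf$ be the average of $f$ over coalitions of size $s$. We write $S\cup i$ for $S\cup\{i\}$. The symbols $\lesssim$, $\gtrsim$ and $O(\cdot)$ hide absolute constants only.

**Definition 1 (Null and Symmetric Players).** Player $i$ is *null* in $f$ if all the marginal contributions $f(S\cup i)-f(S)$ vanish. Players $i,j$ are *symmetric* in $f$ if $f(S\cup i)=f(S\cup j)$ whenever $i,j\notin S$.

We identify $x\in\mathbb R^N$ with the *game of dummies* $x(S)=\sum_{i\in S}x_i$. For $S\ne\emptyset$, the *carrier game* $u_S$ equals $1$ on supersets of $S$ and $0$ elsewhere. These games form a basis [2].

**Definition 2 (Measure of Synergy).** A *measure* $\psi$ assigns a game $\psi_v$ to every game $v$. Its *baseline* is $g_v=v-\psi_v$.

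**Definition 3 (Synergy Value).** With $\phi$ denoting the Shapley value, the *synergy value* is
$$\chi_v=v-\overline\phi(v),\qquad \overline\phi_i(v)=2^{1-n}\sum_{T\ni i}\phi_i(T,v).$$

We keep the numbering of properties used in [1]:

- $P_5$ (**Symmetric-Synergy**): $\psi_v(C\cup i)=\psi_v(C\cup j)$ if $i,j\notin C$ are symmetric in $v$.
- $P_6$ (**Null-Synergy**): $\psi_v(C\cup i)=\psi_v(C)$ if $i$ is null in $v$.
- $P_7$ (**Dummy-Synergy**): $g_v$ is a game of dummies.
- $P_8$ (**Normalized-Synergy**): $\sum_C\psi_v(C)=0$.
- $P_9$ (**Additive-Synergy**): $\psi_{v+w}=\psi_v+\psi_w$.
- $P_{10}$ (**Marginal-Synergy**): $\psi_v(C)=\psi_w(C)$ if every member of $C$ has the same marginal contributions in $v$ and $w$.

The main theorem of [1] states that $\chi$ is the unique measure satisfying $P_5$–$P_9$. Note that $P_6$ and $P_9$ imply $P_{10}$, since the members of $C$ are then null in $v-w$.

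## 3 A Weaker Axiomatization

Consider the following properties:

- $P_5'$ (**Sign-Symmetry**): if $i,j$ are symmetric in $v$, then $g_v(\{i\})>0$ if and only if $g_v(\{j\})>0$.
- $P_7'$ (**Sign-Dummy**): if $g_v(C\cup i)>g_v(C)$ for some $C\not\ni i$, then this holds for every $C\not\ni i$.

They follow from $P_5$ and $P_7$, respectively, and neither says anything about magnitudes. For example, $P_7'$ permits every strictly increasing baseline.

**Theorem 3.1.** *The synergy value is the only measure satisfying $P_5'$, $P_7'$, $P_8$ and $P_{10}$.*

**Proof.** The four properties follow from $P_5$–$P_9$, so $\chi$ satisfies them. Conversely, let $\psi$ satisfy them.

**Step 1: The baseline is a game of dummies.** Fix $v$, and put $G_x=g_{v+x}$ for $x\in\mathbb R^N$. By $P_{10}$, the number $G_x(C)$ depends only on $(x_i)_{i\in C}$. By $P_8$,
$$\sum_CG_x(C)=\sum_Cv(C)+2^{n-1}x(N).\tag{1}$$
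Consequently,
$$\sum_{C\not\ni i}\big(G_x(C\cup i)-G_x(C)\big)=\sum_CG_x(C)-2\sum_{C\not\ni i}G_x(C)=2^{n-1}(x_i-z_i),$$
where $z_i$ does not depend on $x_i$. By $P_7'$, this sum is positive exactly when $G_x(\{i\})>0$, which is a condition on $x_i$ alone. So $z_i$ does not depend on the other coordinates either.

When $x_i=z_i$, the sum is zero. By $P_7'$ none of its terms is positive, so $i$ is null in $G_x$. In particular, $G_z=0$.

We show by induction on $|C|$ that $G_{z+y}(C)=y(C)$ for all $y$. We may assume that $y$ vanishes outside $C$. The players outside $C$ are then null in $G_{z+y}$, so (1) and $G_z=0$ give
$$2^{n-|C|}\sum_{S\subseteq C}G_{z+y}(S)=2^{n-1}y(C)=2^{n-|C|}\sum_{S\subseteq C}y(S).$$
The terms with $S\ne C$ cancel by the inductive hypothesis, which completes the induction. Thus $g_v=-z$ is a game of dummies, and $g_{v+x}=g_v+x$.

**Step 2: Symmetric players have equal baselines.** If $i,j$ are symmetric in $v$, they are symmetric in $v+t(u_{\{i\}}+u_{\{j\}})$ for every real $t$. By Step 1 and $P_5'$, we have $g_v(\{i\})+t>0$ exactly when $g_v(\{j\})+t>0$. Hence $g_v(\{i\})=g_v(\{j\})$.

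**Step 3: Young's induction [3].** The numbers $d_i(v)=g_v(\{i\})-\overline\phi_i(v)$ sum to zero and agree on symmetric players. Moreover, $d_i(v)$ depends only on the marginal contributions of $i$. We use induction on the number of carrier games occurring in $v$. If some $u_S$ with $i\notin S$ occurs, deleting it preserves $d_i$, so $d_i(v)=0$. The remaining players are pairwise symmetric, so their values are equal, and therefore also zero. Thus $\psi=\chi$. $\square$

The next two examples show limits on further weakening, for every $n\ge2$.

**Example 3.2.** One cannot replace $P_7'$ by the requirement that no player raises one baseline and lowers another. Put $g_v=\big(\sum_Cv(C)\big)u_N$ if the coefficient of $u_N$ in $v$ is nonzero, and $g_v=\overline\phi(v)$ otherwise. This coefficient is determined by the marginal contributions of any one player, and it vanishes if some player is null. The resulting measure therefore satisfies $P_5,P_6,P_8,P_{10}$ and the weaker requirement. It differs from $\chi$ at $u_N$.

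**Example 3.3.** One cannot omit $P_5'$. Replace $\phi_i(T,v)$ in Definition 3 by the marginal contribution of $i$ to $\{j\in T:j<i\}$. The resulting measure satisfies $P_6$–$P_{10}$, and differs from $\chi$ at $u_{\{1,2\}}$. In particular, the second characterization in [1, Section 4], which assumes only $P_6,P_7,P_8,P_{10}$, is incorrect as stated. Theorem 3.1 repairs it.

## 4 An Approximate Axiomatization

To give errors a scale, we now consider games with $\|v\|\le1$.

**Definition 4 (Approximate Measure).** Let $\varepsilon=(\varepsilon_5,\dots,\varepsilon_9)\ge0$. A measure is *$\varepsilon$-approximate* if the following hold whenever $\|v\|\le1$:

- $A_5$: $|\psi_v(C\cup i)-\psi_v(C\cup j)|\le\varepsilon_5$ if $i,j\notin C$ are symmetric in $v$.
- $A_6$: $|\psi_v(C\cup i)-\psi_v(C)|\le\varepsilon_6$ if $i$ is null in $v$.
- $A_7$: $\|g_v-x\|\le\varepsilon_7$ for some game of dummies $x$.
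- $A_8$: $|2^{-n}\sum_C\psi_v(C)|\le\varepsilon_8$.
- $A_9$: $\|\psi_{v+w}-\psi_v-\psi_w\|\le\varepsilon_9$ if also $\|w\|,\|v+w\|\le1$.

Let $\Delta_n(\varepsilon)$ be the supremum of $\|\psi_v-\chi_v\|$ over such measures and over $\|v\|\le1$.

No continuity or homogeneity is assumed. Write $\omega=\log n/\log\log n$ and
$$R_n(\varepsilon)=\frac{n^{3/2}}{\sqrt\omega}\,\varepsilon_5+n^{3/2}\varepsilon_6+\sqrt n\,(\varepsilon_7+\varepsilon_8)+n\,\varepsilon_9 .$$

**Theorem 4.1.** *There is an absolute constant $n_0$ such that:*

*(a) For all $n$ and $\varepsilon$, $\ \Delta_n(\varepsilon)\lesssim n^{3/2}(\varepsilon_5+\varepsilon_6)+n(\varepsilon_7+\varepsilon_9)+\sqrt n\,\varepsilon_8$.*

*(b) For $n\ge n_0$ and $\varepsilon_9=0$, $\ \Delta_n(\varepsilon)\lesssim R_n(\varepsilon)$.*

*(c) For $n\ge n_0$ and all $\varepsilon$, $\ \Delta_n(\varepsilon)\gtrsim R_n(\varepsilon)$.*

Thus, for large $n$, the exact order of $\Delta_n$ is $R_n$ when additivity is exact, when only one axiom is relaxed, and when all five tolerances are equal. We prove (c) in this section, and (a) and (b) in Sections 5 and 6.

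We first need some facts about truncated Shapley values. Order the players uniformly at random. Let $\phi_i^k(f)$ be the expected marginal contribution of $i$ to its predecessors, counted as zero unless $i$ is among the first $k$ players. This linear rule vanishes on null players and agrees on symmetric players. Also,
$$\sum_i\phi_i^k(f)=\mathbb E_kf-f(\emptyset),\qquad |\phi_i^k(f)|\le\frac{2k}n\|f\|.$$
We have $\phi=\phi^n$. If $k$ is binomial with parameters $(n,1/2)$, the first $k$ players form a uniform subset of $N$, so $\overline\phi=2\,\mathbb E\phi^k$. When $x(N)=0$, collecting coefficients gives
$$\sum_ix_i\phi_i^k(f)=\sum_{s=1}^k\frac{\mathbb E_s[xf]}s+\sum_{s=1}^{k-1}\frac{\mathbb E_s[xf]}{n-s}.\tag{2}$$

Call $x$ *balanced* if it has $\lfloor n/2\rfloor$ entries $1$, as many entries $-1$, and any remaining entry $0$.

**Lemma 4.2.** *If $x(N)=0$ and all $|x_i|\le1$, then $\mathbb E_sx^2\le\min(s,n-s)$. If $x$ is balanced and $1\le s\le n/2$, then $\mathbb E_s|x|\ge\sqrt{s/8}$. Finally, $\|\chi_v\|\lesssim\sqrt n\,\|v\|$.*

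**Proof.** The case $n=1$ is trivial. The first statement follows from $\mathbb E_sx^2=\frac{s(n-s)}{n(n-1)}\sum_ix_i^2$.

For the second, pair the positive entries with the negative ones, and let $Y\le s$ count the pairs split by a random $S$ of size $s$. Then $\mathbb EY\ge s/2$. Given which pairs are split, $x(S)$ is a sum of $Y$ independent signs. Khintchine's inequality gives $\mathbb E_s|x|\ge\mathbb E\sqrt{Y/2}\ge\mathbb EY/\sqrt{2s}$.

For the last, apply (2) to $x_i=1_{i\in C}-|C|/n$. The first statement yields $|\sum_{i\in C}\phi_i^k(v)|\le(4\sqrt n+1)\|v\|$. Now average over $k$. $\square$

**Proof of Theorem 4.1(c).** Since $\Delta_n$ is monotone in $\varepsilon$, we can treat the five terms of $R_n$ separately. For each $j$ we take $\psi=\chi+c\,\varepsilon_je$, with a small absolute constant $c>0$ and a perturbation $e$ that preserves the other four axioms. Let $x$ be balanced, and note that $|\sum_ix_iy_i|\le2\|y\|$ for $y\in\mathbb R^N$.

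**Step 1: Properties $P_6$, $P_7$ and $P_8$.** Use, respectively,
$$e_v(C)=n\sum_{i\in C}\phi_i(v)-|C|\,v(N),\qquad e_v=\chi_v,\qquad e_v=\phi(v).$$
Each contributes an error of at most $1$ in the corresponding axiom, and none in the others. For $v=\operatorname{sgn}x$, equation (2) and Lemma 4.2 give $\sum_ix_i\phi_i(v)\gtrsim\sqrt n$ and $\sum_ix_i\overline\phi_i(v)\gtrsim\sqrt n$. The three perturbations thus have norms $\gtrsim n^{3/2}$, $\sqrt n$ and $\sqrt n$.

**Step 2: Property $P_5$.** The block structure below is inspired by the tribes function [10]. Let $K=\lceil n/\omega\rceil$ and $d=2\lceil\omega\rceil$. For $1\le i\le n/2$, define the block $W_i=\{i,\dots,i+d-1\}$, and put $W_i^-=W_i\setminus\{i\}$. On subsets $S$ of $N\setminus W_i$, define
$$f_i(S)=v(W_i\cup S)-v(W_i^-\cup S).$$
Let the vector $\delta^i(v)$ assign $\phi_j^K(f_i)$ to each $j\notin W_i$, zero to the players in $W_i^-$, and $f_i(\emptyset)-\mathbb E_Kf_i$ to $i$. Here $\phi^K$ and $\mathbb E_K$ refer to the player set $N\setminus W_i$. Put $e_v=\sum_i\delta^i(v)$.

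This vector is linear in $v$, sums to zero, and vanishes on null players. So $P_6$–$P_9$ are preserved. If $j,k$ are symmetric in $v$, then $\delta_j^i=\delta_k^i$ unless $W_i$ contains $j$ or $k$. The indices $i\in\{j,k\}$ contribute $O(1)$ to the difference. At most $2d$ other indices contribute $O(K/n)$ each. The error in $A_5$ is therefore $O(1)$.

Now take $x_j=(-1)^j$, except that $x_n=0$ when $n$ is odd. Then $x(W_i)=0$, and $x$ is balanced on $N\setminus W_i$. Let $v(S)=\operatorname{sgn}x(S)$ if $S$ contains a block, and $v(S)=0$ otherwise.

Let $S\subseteq N\setminus W_i$ be random of size $s\le K$. Then $v(W_i\cup S)=\operatorname{sgn}x(S)$. For $W_i^-\cup S$ to contain a block, $S$ must contain either the $u$ missing members of some $W_{i+u}$ with $1\le u<d$, or an entire block. With $p=K/(n-d)\le2/\omega$, this has probability at most
$$\sum_{u\ge1}p^u+np^d=o(1).$$
Lemma 4.2 and Cauchy–Schwarz give $\mathbb E_s[xf_i]\ge(8^{-1/2}-o(1))\sqrt s$. By (2), and since $|\delta_i^i|\le4$, we get $\sum_jx_j\delta_j^i(v)\gtrsim\sqrt K$. Summing over $i$ yields $\|e_v\|\gtrsim n\sqrt K\ge n^{3/2}/\sqrt\omega$.

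**Step 3: Property $P_9$.** Choose independent uniform signs $r(S)$, and put $\ell(v)=2^{-n}\sum_Sr(S)v(S)$. Fix $m$ disjoint pairs of players. If each pair is symmetric in $v$ and $\|v\|\le1$, then
$$|\ell(v)|\le2^{-n}\sum_{\mathcal O}\Big|\sum_{S\in\mathcal O}r(S)\Big|,$$
where $\mathcal O$ ranges over the orbits of coalitions under swaps within the pairs. The right side has mean at most $2^{-n}\sum_{\mathcal O}\sqrt{|\mathcal O|}=((2+\sqrt2)/4)^m$. By McDiarmid's inequality, it exceeds its mean by $1/n$ with probability at most $\exp(-2^{n-1}/n^2)$. There are at most $n!$ families of disjoint pairs. For large $n$ we can therefore fix $r$ so that $|\ell(v)|\le0.86^m+1/n$ for all of them.

Call a player *special* in $v$ if it is null or symmetric to another player. Among $b$ special players there are at least $(b-1)/3$ disjoint symmetric pairs. Hence $b|\ell(v)|\lesssim1$ when $\|v\|\le1$.

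Let the vector $e_v$ assign zero to special players and $\ell(v)(x_i-\bar x)$ to every other player $i$, where $\bar x$ is the mean of $x$ over the non-special players. This preserves $P_5$–$P_8$. Moreover, $\|e_v-\ell(v)x\|\le2b|\ell(v)|\lesssim1$, so the error in $A_9$ is $O(1)$. For the game equal to $r$ on nonempty coalitions, $\ell(v)=1-2^{-n}$, and so $\|e_v\|\gtrsim n$. $\square$

## 5 Bounding a Linear Error

We first prove the upper bounds for a simpler object. For a map $L$ with values in $\mathbb R^N$, write $L_C=\sum_{i\in C}L_i$.

**Definition 5 (Linear Error).** An *$(\alpha,\beta,\gamma)$-error* is a linear map $L$ from all functions $f:2^N\to\mathbb R$ to $\mathbb R^N$, with $L_N=0$, for which there is $c:2^N\to[0,\infty)$ such that:

- $c(\{i\})\le\gamma$ for all $i$, and $\mathbb E_sc\le\gamma$ for all $s$;
- $|L_Z(f)-L_{Z'}(f)|\le(|Z|\alpha+c(Z)+c(Z'))\|f\|$ whenever $Z,Z'$ are disjoint and can be matched by pairs that are symmetric in $f$;
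- $|L_Z(f)|\le(|Z|\beta+c(Z))\|f\|$ whenever all members of $Z$ are null in $f$.

Fix such an $L$ and a coalition $C$, and write $L_i(f)=\sum_Sa_i(S)f(S)$. Testing the definition on sign patterns gives
$$\sum_{S\not\ni i}|a_i(S)+a_i(S\cup i)|\le\beta+\gamma,\qquad \sum_{|S\cap\{i,j\}|\ne1}|a_i(S)-a_j(S)|\le\alpha+2\gamma.\tag{3}$$
For $|S|\le n/2$, let $B(S)$ be the mean of $a_j(S)$ over $j\notin S$. Put $B(S)=0$ otherwise, and let $\langle B,f\rangle=\sum_SB(S)f(S)$. By (3),
$$\sum_{S\not\ni i,\ |S|\le n/2}|a_i(S)-B(S)|\le2(\alpha+2\gamma).\tag{4}$$

**Lemma 5.1.** *Let $1\le K\le n/2$. If $\|f\|\le1$ and $f(S)=0$ for $|S|>K$, then $|L_C(f)|\lesssim n\sqrt K(\alpha+\beta)+n\gamma$.*

**Proof.** Define
$$J_Zf(S)=f(S\cup Z),\qquad \partial_i=J_{\{i\}}-\mathrm{Id},\qquad \partial_C=\sum_{i\in C}\partial_i,\qquad U_t=e^{t\partial_N}.$$
Then $U_t=\mathbb EJ_Z$, where $Z$ contains each player independently with probability $\rho=1-e^{-t}$. Call a function *low* if it vanishes on sizes above $n/2$. All these operators commute and preserve low functions.

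**Step 1: Passing to $B$.** We have $L_i(f)=L_i(J_{\{i\}}f)-L_i(\partial_if)$. Player $i$ is null in $J_{\{i\}}f$, and $\partial_if$ vanishes on sets containing $i$. So (4) gives
$$|L_C(f)+\langle B,\partial_Cf\rangle|\lesssim n(\alpha+\beta+\gamma).\tag{5}$$

**Step 2: A smoothing estimate.** We claim that every low $g$ satisfies
$$|\langle B,\partial_NU_tg\rangle|\lesssim\big(n(\alpha+\beta)+\gamma\min(n,1+1/t)\big)\|g\|.\tag{6}$$
Using $L_N=0$ and the definition of $B$, we have
$$\langle B,\partial_Ng\rangle=\sum_iL_i(J_{\{i\}}g)-\sum_{i<j}T_{ij}(g),\tag{7}$$
where
$$T_{ij}(g)=\sum_{S\not\ni i,j}\big(a_i(S)-a_j(S)\big)\frac{g(S\cup i)-g(S\cup j)}{n-|S|}.$$
By (3), the right side of (7) is $O(n(\alpha+\beta+\gamma)\|g\|)$. Applied to $U_tg$, this proves (6) with $n$ in place of the minimum. For the other bound we may assume $\rho\le1/2$, since for larger $t$ we can write $U_tg=U_{\log2}(U_{t-\log2}g)$.

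The members of $Z$ are null in $J_Zg$. Therefore
$$\Big|\sum_iL_i(J_{\{i\}}U_tg)\Big|=\rho^{-1}\big|\mathbb E\,L_Z(J_Zg)\big|\le(n\beta+\gamma/\rho)\|g\|.$$

For the second sum in (7), choose a uniformly random matching $M$ with $\lfloor n/2\rfloor$ pairs. Give each pair $i<j$ in $M$ an independent label $\tau_{ij}$, equal to $1$ or $-1$ with probability $\rho/2$ each, and to $0$ otherwise. Given $M$ and $\tau$, enlarge a set $S$ to $S'$ by the following independent choices:

- Suppose $\tau_{ij}\ne0$. If $S$ meets the pair, put both players in $S'$. Otherwise add $i$ if $\tau_{ij}=1$, and $j$ if $\tau_{ij}=-1$.
- Suppose $\tau_{ij}=0$. If $S$ misses the pair, add both players with probability $\rho^2/(1-\rho)$, and each alone with probability $\rho(1/2-\rho)/(1-\rho)$. In all other cases add neither.
- Add an unmatched player with probability $\rho$.

After averaging over $\tau$, every missing player is added independently with probability $\rho$.

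Put $f_\tau(S)=\mathbb E[g(S')\mid M,\tau]/(n-|S|)$ for $|S|\le n/2$, and $f_\tau(S)=0$ otherwise. Then $\|f_\tau\|\le2\|g\|/n$, and every pair with a nonzero label is symmetric in $f_\tau$. For a pair in $M$, the function $\mathbb E_\tau[\tau_{ij}f_\tau]$ vanishes on sets meeting the pair. On other sets it equals
$$\frac{\rho}{2(1-\rho)}\cdot\frac{U_tg(S\cup i)-U_tg(S\cup j)}{n-|S|}.$$
Hence
$$\sum_{\{i,j\}\in M}T_{ij}(U_tg)=\frac{2(1-\rho)}\rho\,\mathbb E_\tau\sum_{\{i,j\}\in M}\tau_{ij}(L_i-L_j)(f_\tau).$$
The last sum has the form $L_Y(f_\tau)-L_{Y'}(f_\tau)$. Over the choice of $M$ and $\tau$, each of $Y,Y'$ has a permutation-invariant distribution and expected size at most $\rho n/2$. Every pair lies in $M$ with the same probability, which is at least $1/n$. Definition 5 therefore gives
$$\Big|\sum_{i<j}T_{ij}(U_tg)\Big|\le(2n\alpha+8\gamma/\rho)\|g\|.$$
Since $1/\rho\le1+1/t$, this proves (6).

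**Step 3: Integration.** Let $f_t=U_t\partial_Cf$. As $t\to\infty$, it tends to the constant $\partial_Cf(N)=0$. Therefore
$$\partial_Cf=-2\int_0^\infty\partial_NU_tf_t\,dt.$$
Also $f_t=\mathbb E[\xi J_Zf]$, where $\xi=\sum_{i\in C}(1_{i\in Z}/\rho-1)$, and $J_Zf=0$ when $|Z|>K$. Cauchy–Schwarz gives
$$\|f_t\|\le\sqrt{n/(e^t-1)}\,\Pr(|Z|\le K)^{1/2}.$$
For $\rho\ge2K/n$, Chernoff's bound gives $\Pr(|Z|\le K)\le e^{-n\rho/8}$. Consequently,
$$\int_0^\infty\|f_t\|\,dt\le\sqrt n\int_0^1\frac{1_{\rho\le2K/n}+e^{-n\rho/16}}{\sqrt{\rho(1-\rho)}}\,d\rho\lesssim\sqrt K.$$
Splitting the integral at $t=1/n$ and $t=1$ also gives $\int_0^\infty\min(n,1+1/t)\|f_t\|\,dt\lesssim n$. Together with (5) and (6), these bounds prove the lemma. $\square$

For larger coalitions, symmetry gives a further gain.

**Lemma 5.2.** *Let $n$ be sufficiently large and $\gamma=0$. If $\|f\|\le1$ and $f(S)=0$ unless $n/\omega<|S|\le n/2$, then $|L_C(f)|\lesssim n^{3/2}(\alpha/\sqrt\omega+\beta)$.*

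**Proof.** We need two claims about real functions $h$ on the coalitions of a fixed size $s$, with $1\le s\le n/2$. Norms $\|\cdot\|_p$ refer to the uniform probability measure on these coalitions. Let $D_{ij}h=h\circ(i\,j)-h$, and put
$$\mathcal A=\frac1n\sum_{i<j}D_{ij},\qquad I(h)=\frac1n\sum_{i<j}\|D_{ij}h\|_1,\qquad m(h)=\max_{i<j}\|D_{ij}h\|_1.$$
The semigroup $H_t=e^{t\mathcal A}$ commutes with each $D_{ij}$ and has spectral gap $1$. The log-Sobolev inequality of Lee and Yau [11] gives
$$\|H_th\|_2\le\|h\|_{1+e^{-2\kappa t}},\qquad\text{where }1\ge\kappa\gtrsim1/\log(4n/s).$$
See [12, Theorems 1 and 2, and Section 2.1] for the gap and this inequality; our time scale differs from theirs by the factor $(n-1)/2$.

**Claim 5.3.** *If $s\ge n/\omega$, then $\|h-\mathbb E_sh\|_1\lesssim I(h)/\omega+n^{1/4}m(h)$.*

*Proof.* We start with the semigroup form of the Kahn–Kalai–Linial argument [9, 13, 14]. Let $u$ take values in $[0,1]$, with $m(u)\le\theta=4n^{-1/4}$. For $t\le1$,
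$$\|H_tD_{ij}u\|_2^2\le\|D_{ij}u\|_1^{1+\tanh\kappa t}\le\theta^{\kappa t/2}\|D_{ij}u\|_1.$$
Using the spectral gap,
$$\operatorname{Var}u\lesssim\|u\|_2^2-\|H_1u\|_2^2=\int_0^1\frac1n\sum_{i<j}\|H_tD_{ij}u\|_2^2\,dt\lesssim\frac{I(u)}{\kappa\log(1/\theta)}\lesssim\frac{I(u)}\omega.\tag{8}$$

Subtract a median from $h$, and let $p$ be the positive or negative part of the result. It suffices to bound $\mu=\|p\|_1$, and we may assume $\mu>n^{1/4}m(h)$. For $k\ge0$, put
$$b_k=2^k\mu/4,\qquad u_k=\min\big((p-b_k)_+,\,b_k\big)/b_k.$$
Then $m(u_k)\le\theta$ and $\sum_kb_kI(u_k)\le I(h)$. Since $u_k$ vanishes with probability at least $1/2$, we have $\operatorname{Var}u_k\ge\frac12\Pr(p\ge2b_k)$. By (8),
$$\mu\le\frac\mu2+\sum_k2b_k\Pr(p\ge2b_k)\le\frac\mu2+O\big(I(h)/\omega\big).$$
This proves the claim.

**Claim 5.4.** *If $x(N)=0$ and all $|x_i|\le1$, then $\mathbb E_s|hx|\le3\sqrt s\,\|h\|_1+I(h)$.*

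*Proof.* We integrate by parts, as in Stein's method. Let $y$ be the function $x/\sqrt s$ truncated to $[-1,1]$, so that $|x|\le\sqrt s+xy$. Since $\mathcal Ax=-x$,
$$\mathbb E_s[x|h|y]=\frac1{2n}\sum_{i<j}\mathbb E_s\big[D_{ij}x\cdot D_{ij}(|h|y)\big].$$
Here $|D_{ij}x|\le2$ and $|D_{ij}(|h|y)|\le|D_{ij}h|+2|h|/\sqrt s$. At each coalition, at most $sn$ pairs have $D_{ij}x\ne0$. So the right side is at most $I(h)+2\sqrt s\|h\|_1$, which proves the claim.

We return to the lemma. Put $K=n/\omega$ and $\eta=\alpha+\beta$. For $|S|=s\le n/2$, define
$$h_s(S)=(n-s)\binom nsB(S)=-\binom ns\sum_{i\in S}a_i(S).$$

**Step 1: Passing to $h_s$.** In $L_C(f)$, replace $a_i(S)$ by its mean over $i\in S$ or over $i\notin S$, as appropriate. By (3) and (4), this costs $O(n^2\alpha/K)$. With $x_i=1_{i\in C}-|C|/n$, the coefficient of $f(S)$ becomes
$$-\binom ns^{-1}\Big(\frac1s+\frac1{n-s}\Big)h_s(S)\,x(S).$$
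Claim 5.4 now gives
$$|L_C(f)|\lesssim n\omega\alpha+\sum_{K<s\le n/2}\Big(\frac{\|h_s\|_1}{\sqrt s}+\frac{I(h_s)}s\Big).\tag{9}$$

**Step 2: Means and total influences.** We have $h_0=0$ and
$$\mathbb E_sh_s-\mathbb E_{s-1}h_{s-1}=-\sum_{|S|=s-1}\sum_{i\notin S}\big(a_i(S)+a_i(S\cup i)\big).$$
So $|\mathbb E_sh_s|\le n\beta$ by (3). Next, (3) and (4) give
$$\sum_{S\not\ni i,\ |S|\le n/2}|a_i(S\cup i)+B(S)|\le2\eta.\tag{10}$$
For $i,j\notin S$, compare successively $B(S\cup i)$, $-a_j(S\cup\{i,j\})$, $-a_i(S\cup\{i,j\})$ and $B(S\cup j)$. By (3) and (10), every pair $i,j$ satisfies
$$\sum_{s\le n/2}\|D_{ij}h_s\|_1\le10n\eta.\tag{11}$$
In particular, $\sum_sI(h_s)\lesssim n^2\eta$.

**Step 3: Maximal influences.** Let $Vh(S)$ be the mean of $h(S\setminus\{i\})$ over $i\in S$. The operator $V$ contracts $\|\cdot\|_1$ and commutes with transpositions. Also, $Vh_{s-1}(S)=\binom ns\sum_{i\in S}B(S\setminus\{i\})$. So, by (10), the numbers $e_s=\|h_s-Vh_{s-1}\|_1$ sum to at most $2n\eta$.

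Let $k=\lceil\sqrt n\rceil$ and $K<s\le n/2$. For $s-k<s'\le s$,
$$\|D_{ij}h_s\|_1\le\|D_{ij}h_{s'}\|_1+2\sum_{s-k<r\le s}e_r.$$
Averaging over $s'$ and using (11) gives $m(h_s)\le10n\eta/k+2\sum_{s-k<r\le s}e_r$. Hence $\sum_{K<s\le n/2}m(h_s)\lesssim n^{3/2}\eta$.

Substituting these bounds and Claim 5.3 into (9), we obtain
$$|L_C(f)|\lesssim n\omega\eta+n^{3/2}\beta+K^{-1/2}\big(n^2\eta/\omega+n^{7/4}\eta\big)\lesssim n^{3/2}\big(\alpha/\sqrt\omega+\beta\big).\qquad\square$$

Replacing $f(S)$ by $f(N\setminus S)$ preserves null and symmetric players, so both lemmas have mirror images for sizes above $n/2$. Splitting $f$ by coalition size, we get, for all $\|f\|\le1$,
$$|L_C(f)|\lesssim n^{3/2}(\alpha+\beta)+n\gamma.\tag{12}$$
(For $n=1$, we have $L=0$.) If $\gamma=0$ and $n$ is large, using Lemma 5.1 with $K=n/\omega$ together with Lemma 5.2 gives
$$|L_C(f)|\lesssim n^{3/2}(\alpha/\sqrt\omega+\beta).\tag{13}$$

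## 6 From Linear Errors to Measures of Synergy

To apply (12) and (13), we must make $\psi-\chi$ linear in the game and additive in the coalition. For the first task we use the Kalton–Roberts theorem [8]: if a real set function on a finite set vanishes at $\emptyset$ and is additive within $\gamma$ on disjoint pairs of sets, then it is uniformly within $45\gamma$ of an additive set function. The following is a standard consequence.

**Lemma 6.1.** *Let $q:[-1,1]^d\to\mathbb R$ be bounded, with $|q(x+y)-q(x)-q(y)|\le\gamma$ whenever $x,y,x+y$ lie in the cube. Then $q$ is within $O(\gamma)$ of a linear function.*

**Proof.** By the Kalton–Roberts theorem and $|q(0)|\le\gamma$, we can subtract a linear function so that $|q|\le45\gamma$ on $\{0,1\}^d$. Each $x\in[0,1]^d$ equals $(z+y)/2$ with $z\in\{0,1\}^d$ and $y\in[0,1]^d$. Then $|q(x)|\le(|q(z)|+|q(y)|)/2+2\gamma$. Taking suprema gives $|q|\le49\gamma$ on $[0,1]^d$. For general $x$, use $x+x_-=x_+$. $\square$

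For the second task, an approximation on average will suffice. The four-point comparison in the next proof comes from direct sum testing [15].

**Lemma 6.2.** *Equip $\mathbb R^d$ with the $\ell_1$ norm $|\cdot|$. Suppose that $q:2^N\to\mathbb R^d$ satisfies $q(\emptyset)=0$ and $|q(A\cup A')-q(A)-q(A')|\le\gamma$ for disjoint $A,A'$. Then there are vectors $\ell_i$ such that $r(S)=q(S)-\sum_{i\in S}\ell_i$ satisfies $|r(\{i\})|\lesssim\gamma$ for all $i$, and $\mathbb E_s|r|\lesssim\gamma$ for all $s$.*

**Proof.** For $n\le2$, take $\ell_i=q(\{i\})$. Assume $n\ge3$.

**Step 1: A scalar inequality.** Here norms refer to uniformly random subsets of $N$. Take independent uniform subsets $X,Y,A$. For $h:2^N\to\mathbb R$, put
$$\Gamma h=h(X)+h(Y)-h\big((X\cap A)\cup(Y\setminus A)\big)-h\big((Y\cap A)\cup(X\setminus A)\big).$$
Let $e$ be the $L^1$ distance from $h$ to the affine functions, that is, constants plus games of dummies. Let $b=\|\Gamma h\|_1$. We claim that $e\lesssim b$. Since $\Gamma$ annihilates affine functions, we may assume $\|h\|_1=e$.

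Let $T$ be the noise operator that resamples each coordinate with probability $1/2$. For any $u$, we have $\mathbb E[\Gamma u\mid X]=u+\mathbb Eu-2Tu$. This operator multiplies Fourier level $k\ge2$ by $1-2^{1-k}\ge1/2$. So the $L^2$ distance from $u$ to the affine functions is at most $2\|\Gamma u\|_2$.

Put $D=\mathbb E[\,|\Gamma h|\mid X]$. Solving the definition of $\Gamma h$ for $h(X)$, taking square roots and conditioning on $X$ gives
$$\sqrt{|h|}\le\sqrt e+2T\sqrt{|h|}+\sqrt D.$$
Bonami's inequality [16] states that $\|Tu\|_5\le\|u\|_2$. It follows that $h=h_1+h_2$ with $\|h_1\|_{5/2}\le18e$ and $\|h_2\|_1\le2b$. Thus $\|\Gamma h_1\|_1\lesssim b$ and $\|\Gamma h_1\|_{5/2}\lesssim e$. By Hölder's inequality,
$$e\le\|h_2\|_1+2\|\Gamma h_1\|_2\lesssim b+b^{1/6}e^{5/6}.$$
Hence $e\lesssim b$.

**Step 2: All sizes.** Splitting each of the four sets along $A$ shows that $|\Gamma q|\le4\gamma$. Apply Step 1 to each coordinate and sum. This gives an affine map $a$ with $\mathbb E|q(Y)-a(Y)|\lesssim\gamma$. Take the coefficients of its linear part, and add a common vector to all of them so that $r(N)=0$. Then $r-(q-a)$ depends only on the size of the coalition.

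For $s\le n/3$, condition $Y$ on $n/3\le|Y|\le2n/3$, an event of probability $\gtrsim1$. Choose uniform $s$-sets $Z\subseteq Y$ and $Z'\subseteq N\setminus Y$. The set $Y'=(Y\setminus Z)\cup Z'$ has the same size and distribution as $Y$. Therefore
$$\mathbb E|r(Z)-r(Z')|\le\mathbb E|r(Y)-r(Y')|+2\gamma\lesssim\gamma.$$
Here $(Z,Z')$ is a uniform pair of disjoint $s$-sets. Splitting both sets into at most three pieces extends the bound to $s\le n/2$.

Since $r(Z)+r(Z')$ is within $\gamma$ of $r(Z\cup Z')$, we obtain
$$\mathbb E_s|r|\le\tfrac12\mathbb E_{2s}|r|+O(\gamma)\qquad(s\le n/2).$$
Also $\mathbb E_{n-s}|r|\le\mathbb E_s|r|+\gamma$, because $r(N)=0$. Taking maxima gives $\max_s\mathbb E_s|r|\lesssim\gamma$.

Finally, compare $r(Y\cup i)$ with $r(Y\cup j)$ for uniform $Y\subseteq N\setminus\{i,j\}$. This gives $|r(\{i\})-r(\{j\})|\lesssim\gamma$. Averaging over $j$ bounds $|r(\{i\})|$. $\square$

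**Proof of Theorem 4.1(a) and (b).** Let $\psi$ be $\varepsilon$-approximate.

**Step 1: Linearization in the game.** We first check that $\psi$ is bounded on $\|v\|\le1$. For $v=tu_S$ with $|t|\le1$, property $A_7$ places $\psi_v-\chi_v$ within $\varepsilon_7$ of some $y\in\mathbb R^N$. Then $A_6$ bounds the entries of $y$ outside $S$, $A_5$ bounds their differences inside $S$, and $A_8$ bounds their sum. So $\psi$ is bounded on these games.

Any $v$ with $\|v\|\le1$ equals $\sum_St_Su_S$ with $|t_S|\le2^n$. Build $v/2$ by adding the terms $t_Su_S/(2\cdot4^n)$ cyclically, $4^n$ times each. All partial sums have norm at most $1$. Repeated use of $A_9$ bounds $\psi_{v/2}$, and then $\psi_v$.

Now apply Lemma 6.1 to each coalition. This gives a linear map $Q$ from games to games with
$$\|\psi_v-\chi_v-Qv\|\lesssim\varepsilon_9\qquad(\|v\|\le1).$$
Extend it to all functions by $Qf=Q(f-f(\emptyset))$. For $\|f\|\le1$, the game $Qf$ is within $O(\varepsilon_7+\varepsilon_9)$ of a game of dummies, and its mean is $O(\varepsilon_8+\varepsilon_9)$. Applying $A_5$ or $A_6$ one player at a time, and only then passing to $Q$, gives
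$$|Qf(Z)-Qf(Z')|\lesssim|Z|\varepsilon_5+\varepsilon_9,\qquad |Qf(Z)|\lesssim|Z|\varepsilon_6+\varepsilon_9\tag{14}$$
in the symmetric and null cases of Definition 5, respectively.

**Step 2: Proving (a).** Put $\gamma=\varepsilon_7+\varepsilon_9$. Apply Lemma 6.2, taking $q(S)$ to be the coefficient vector of the functional $f\mapsto Qf(S)$. We obtain linear functionals $L_i^0$ with
$$|Qf(S)-L_S^0(f)|\le|r(S)|\,\|f\|.$$
The singleton bound and approximate additivity give $|r(S)|\lesssim n\gamma$ for every $S$. Averaging the displayed inequality over $S$ gives $|L_N^0(f)|\lesssim(\varepsilon_8+\gamma)\|f\|$.

By (14), the map $L_i=L_i^0-L_N^0/n$ is therefore an $\big(O(\varepsilon_5),\,O(\varepsilon_6+\varepsilon_8/n),\,O(\gamma)\big)$-error, with $c=|r|+O(\gamma)$. For $\|v\|\le1$ we have $\|\psi_v-\chi_v-L(v)\|\lesssim n\gamma+\varepsilon_8$. Now (12) proves (a).

**Step 3: Proving (b).** Here $\varepsilon_9=0$, and we take $L^0(f)=\overline\phi(Qf)$ instead. Let $\|f\|\le1$. Since $\chi$ annihilates games of dummies, Lemma 4.2 gives
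$$\|Qf-L^0(f)\|=\|\chi_{Qf}\|\lesssim\sqrt n\,\varepsilon_7.$$
Each $\overline\phi_i$ is an average of marginal contributions. Thus $|L_i^0(f)|\lesssim\varepsilon_6$ if $i$ is null in $f$. If $i,j$ are symmetric in $f$, then $Qf$ is within $O(\varepsilon_5)$ of a game in which they are symmetric, so $|L_i^0(f)-L_j^0(f)|\lesssim\varepsilon_5$. Finally, $L_N^0(f)$ is twice the mean of $Qf$, and so is $O(\varepsilon_8)$.

Hence $L_i=L_i^0-L_N^0/n$ is an $\big(O(\varepsilon_5),\,O(\varepsilon_6+\varepsilon_8/n),\,0\big)$-error. Inequality (13) proves (b), and completes the proof of Theorem 4.1. $\square$

## 7 Conclusions

Under normalization and marginality, two sign conditions determine the synergy value. On bounded games its five original axioms are also stable, and we have found the order of growth of the error that each one allows. When additivity is relaxed together with symmetry or the dummy axiom, our upper and lower bounds do not match for every choice of tolerances. We leave open whether $\Delta_n\lesssim R_n$ holds there too.
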